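# Upwind ENPINN: Locking and Parameter-Uniform Convergence of Weighted Gradient-Enhanced PINNs for Transport Problems with Sharp Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can represent a boundary layer of any width with a few neurons. One may therefore hope that physics-informed neural networks (PINNs) reach a given accuracy with a size independent of the perturbation parameters. The ENPINN of Maity, Das, Patawari and Jagtap minimizes a Sobolev norm of the residual multiplied by a test function that vanishes on the boundary. Here we ask for which test functions this hope is justified. We give a necessary and sufficient condition for product test functions and two-parameter convection–diffusion–reaction problems on the cube, in every dimension $d\ge2$. No symmetric test function satisfies it. A polynomial profile works for ENPINN exactly when it has a simple zero at the inflow and a double zero at the outflow. With the usual bubble function the method *locks*. For the convection field $(2+\sin y,1)$, the global minimizers over tanh networks of any large fixed size, with unrestricted weights, keep an error of order one as the diffusion vanishes. The same networks approximate the solution well in the energy norm, and there is no locking for the field $(2+y,1)$. For convection fields of class $C^s$, we determine the power of the inverse diffusion at which the complexity of the trial class must grow to avoid locking.

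## 1. Introduction

PINNs [2] solve a differential equation by minimizing its residual over a class of neural networks. For a fixed equation, their convergence follows from a stability estimate and an approximation theorem [3, 4]. For singularly perturbed equations one wants more: the accuracy reached with a given number of unknowns should not deteriorate as the layers become thinner [5].

Several losses have been designed for sharp gradients. Gradient-enhanced PINNs (gPINNs) also penalize derivatives of the residual [6], and other proposals reduce the influence of the residual inside the layers [7, 8]. Maity, Das, Patawari and Jagtap [1] combine the two ideas. They multiply the residual by a test function $\mathbb V\in H^1_0$ and measure the product in $L^2$ (WLPINN) or in $H^1$ (ENPINN). The test function is meant to remove inverse powers of the perturbation parameters from the loss, but its choice is left open.

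Existing theory does not settle this choice. Opschoor, Schwab and Xenophontos [9] prove that networks approximate one-dimensional reaction–diffusion solutions at parameter-independent rates. This concerns best approximations, which need not minimize a residual. Yoo and Lee [10] bound the error robustly by the loss in one dimension. The a priori bound of Singh [11] for convection–diffusion has a constant of order $1/\varepsilon$. Failures of trained PINNs for small diffusion are documented numerically in [12, 13]. Esteve-Yagüe, Tsai and Osher [14] show that minimizing sequences of an inviscid Burgers residual can converge to a function that is not a solution.

We ask the following question. *For which test functions do the minimizers of the ENPINN loss converge uniformly in the perturbation parameters as the network grows?* Our results are these.

- **A complete criterion** (Theorem 5.7). If the weighted residual is measured in $H^k$ and $\mathbb V=\prod_i x_i^p(1-x_i)^q\in H^k_0$, the method is parameter-uniform if and only if
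$$p<k+\tfrac12\le q<k+\tfrac32 .$$
The theorem covers general profiles, so logarithmic corrections cannot rescue a symmetric test function.
- **Locking** (Theorem 5.3). If $q<k+\frac12$, minimizers over networks of fixed size have an error floor as $\varepsilon\to0$, and the floor does not decrease with the size. This covers the standard PINN and ENPINN with the bubble function, and the proof also applies to gPINN. Neither the optimizer nor a lack of expressivity in the energy norm is responsible.
- **The cost of avoiding locking** (Theorems 5.4 and 5.5). For convection fields of class $C^s$, the covering dimension of the trial class must grow like $\varepsilon^{-r}$ with $r\ge(d-1)(k+\frac12-q)/s$, whatever the architecture or activation. This exponent is optimal.

We borrow the term locking from finite elements [15]. To our knowledge, it has not been proved before for networks that can resolve arbitrarily thin layers. The barriers and cutoffs used below are classical. O-minimality has long been applied to sigmoidal networks [16], and counting sign patterns of small bumps is a standard route to approximation lower bounds [17]. The new step is to apply these tools to the *coefficient* of the equation. A network can form a layer at bounded loss only if it reproduces the normal velocity along the outflow boundary almost exactly.

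Sections 2 and 3 describe the problem and the method. Section 4 gives networks with small loss, and Section 5 treats stability, locking and convergence. Examples and conclusions follow in Sections 6 and 7. The proofs are in the appendices.

## 2. Mathematical Formulation and the Continuous Solution

### 2.1. Governing Problem

Fix integers $d\ge2$ and $k\ge0$ and a number $M>0$. Put $\Omega_s=(0,1)^d$, $\Omega=\Omega_s\times(0,1)$ and $\Sigma=\partial\Omega_s\times(0,1)$. For $0<\varepsilon,\mu\le1$, consider
$$L_{\varepsilon,\mu}u:=u_t-\varepsilon\Delta u+\mu\,a(x)\cdot\nabla u+b(x)u=f\ \text{ in }\Omega,\qquad u|_\Sigma=0,\qquad u(\cdot,0)=\xi. \tag{2.1}$$
The data are *admissible* if they are smooth up to the boundary and
$$0<\alpha_0\le a_i\le\alpha,\qquad b>0,\qquad \xi|_{\partial\Omega_s}=0,\qquad \|\xi\|_\infty+\|f\|_\infty<M .$$
Thus the flow enters through the faces $x_i=0$ and leaves through the faces $x_i=1$. The solution lies in $L^2(0,1;H^2)\cap H^1(0,1;L^2)$, and $|u|<M$ by the maximum principle.

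The energy norm is $\|v\|_E^2=\varepsilon\|\nabla v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\Omega)}^2$. Constants $C,c>0$ do not depend on $\varepsilon$, $\mu$ or the network.

### 2.2. The Outflow Layer of a Model Problem

Write $x=(x_1,y)$ and $\zeta=(1-x_1)/\varepsilon$. Let $\Gamma$ be the part $x_1=1$ of $\Sigma$, with coordinates $(y,t)\in(0,1)^d$. The *model problem* is (2.1) with
$$\mu=1,\qquad a=(A(y),1,\dots,1),\qquad b=1,\qquad \xi=0,$$
where $A\in C^{k+2}([0,1]^{d-1})$ and $1\le A\le3$. The source is a fixed smooth function $f\not\equiv0$ with $0\le f<M$, supported in $(0.8,0.9)\times(0.4,0.5)^{d-1}\times(0.1,0.2)$. For this problem we omit the index $\mu$ and denote the solution by $u_\varepsilon$.

Let $u_0\in C^{k+2}(\overline\Omega)$ solve $L_0u_0=f$ with zero initial and inflow data. Integration along characteristics gives $0\le u_0<M$, $u_0|_\Gamma\not\equiv0$, and
$$\operatorname{supp}u_0\subset[0.8,1]\times[0.4,0.7]^{d-1}\times[0.1,0.4].$$

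Put $E_B=e^{-B(y)\zeta}$. For functions $P(x,t)$ and $B(y)$ bounded in $C^{k+2}$, differentiation gives
$$L_\varepsilon(PE_B)=\varepsilon^{-1}(A-B)BP\,E_B+(r_0+r_1\zeta+r_2\zeta^2)E_B,\qquad \|r_i\|_{C^k}\le C. \tag{2.2}$$
Hence $u_0(1-E_A)$ has a residual of order $\sqrt\varepsilon$ in $L^2$. It also has zero initial and boundary values. Since $\operatorname{div}a=0$, the energy inequality yields
$$\|u_\varepsilon-u_0(1-E_A)\|_E+\|u_\varepsilon-u_0\|_{L^2(\Omega)}\le C\sqrt\varepsilon. \tag{2.3}$$

## 3. Formulation of ENPINN with a General Test Function

### 3.1. Classes of Neural Networks

Let $\mathcal N_n$ be the set of functions $v$ with $|v|\le M$ on $\overline\Omega$ that are realized by a fully connected tanh network with at most $n$ parameters. The depth and the magnitudes of the parameters are otherwise unrestricted. By [18, Theorem 4.1], the union of these classes has the following property.

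**(D)** Every $w\in C^{k+2}(\overline\Omega)$ with $\max|w|<M$ is a limit in $C^{k+2}(\overline\Omega)$ of its elements.

We say that a class has *covering dimension* at most $N$ if, for each $\tau\in(0,\frac12)$, it is covered by at most $\tau^{-N}$ balls of radius $\tau$ in $L^1(\Omega)$. A class bounded by $M$ with pseudo-dimension at most $N\ge1$ has covering dimension at most $CN$ [19]. A tanh architecture with $n$ parameters has pseudo-dimension $O(n^4)$ [20], and there are at most $2^n$ such architectures. So $\mathcal N_n$ has covering dimension $O(n^4)$.

### 3.2. Test Functions

Let $\delta(z)=\min(z,1-z)$. We take $\mathbb V(x)=\prod_{i=1}^d\nu(x_i)$, where the *profile* $\nu\in C^\infty(0,1)$ is positive, does not depend on $\varepsilon$ or $\mu$, and satisfies
$$|\nu^{(l)}|\le C\nu\,\delta^{-l}\quad(l\le k+2),\qquad \nu/\delta^k\in L^2(0,1). \tag{3.1}$$
Then $\nu\in H_0^k(0,1)$, by Lemma A.1 with $m=0$. The *power profiles* $z^p(1-z)^q$ with $p,q>k-\frac12$ are examples. Our conditions are expressed through
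$$W=\delta^k/\nu .$$

### 3.3. Loss Function

With $R=L_{\varepsilon,\mu}v-f$, define
$$\mathcal L_{\varepsilon,\mu}(v)=\int_0^1\|\mathbb VR\|_{H^k(\Omega_s)}^2\,dt+\|v\|_{L^2(\Sigma)}^2+\|v(\cdot,0)-\xi\|_{L^2(\Omega_s)}^2. \tag{3.2}$$
For $k=1$ and $k=0$, these are the least-squares losses of ENPINN and WLPINN with exact integration. The standard PINN has $k=0$ and $\nu=1$. Fixed positive penalty coefficients would change only constants.

The loss is defined and jointly continuous for $(\varepsilon,\mu,v)\in[0,1]^2\times C^{k+2}(\overline\Omega)$. Applying Hardy's inequality $\|g/\delta^k\|_{L^2}\le C\|g\|_{H^k}$, valid for $g\in H_0^k(0,1)$, in the variable $x_i$ gives
$$\|R/W(x_i)\|_{L^2(D_{i,\rho})}\le C_\rho\,\mathcal L_{\varepsilon,\mu}(v)^{1/2},\qquad D_{i,\rho}=\{(x,t)\in\Omega:\delta(x_l)\ge\rho\text{ for }l\ne i\}. \tag{3.3}$$

An *$\eta$-minimizer* in a class is an element whose loss is within $\eta$ of the infimum over that class. The method is **parameter-uniform** if, for all admissible data and all $\tau>0$, there are $n_0$ and $\eta>0$ with the following property. For all $n\ge n_0$ and all $(\varepsilon,\mu)\in(0,1]^2$, every $\eta$-minimizer $v\in\mathcal N_n$ satisfies $\|v-u\|_{L^2(\Omega)}\le\tau$.

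## 4. Existence of Networks of Parameter-Independent Size

If the test function vanishes fast enough at the outflow, one network size serves all parameters.

**Theorem 4.1.** *Suppose that $W\notin L^2(\frac12,1)$. Then, for all admissible data,*
$$\lim_{n\to\infty}\ \sup_{0\le\varepsilon,\mu\le1}\ \inf_{v\in\mathcal N_n}\mathcal L_{\varepsilon,\mu}(v)=0 .$$

*Proof.* See Appendix A. ∎

## 5. Error Estimation, Locking and Convergence

### 5.1. Error Estimate in the $L^2$ Norm

**Theorem 5.1.** *Suppose that $(1-z)W\in L^2(0,1)$. Consider admissible data or the model problem. For each $\tau>0$ there is $\eta>0$, independent of $\varepsilon$ and $\mu$, such that every smooth $v$ with $|v|\le M$ and $\mathcal L_{\varepsilon,\mu}(v)\le\eta$ satisfies $\|v-u\|_{L^2(\Omega)}\le\tau$.*

*Proof.* See Appendix B. ∎

**Remark 5.2.** The estimates in [1, Section 5] start from an error equation with the weighted residual on its right-hand side. The error is driven by the unweighted residual, so we do not use those estimates. The constructions in Appendix B show that a condition on $\mathbb V$ is needed.

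### 5.2. Locking

By (2.2), an error in the decay rate of the layer enters the residual with the factor $1/\varepsilon$. The next two theorems show that a small network cannot evade this cost by choosing another shape for the layer.

**Theorem 5.3.** *Suppose that $W\in L^2(\frac12,1)$, and consider the model problem with $A=2+\sin x_2$. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$ and all $\varepsilon$ below some $\varepsilon(n)>0$, every $c$-minimizer $v\in\mathcal N_n$ satisfies*
$$\|v-u_\varepsilon\|_E\ge\|v-u_\varepsilon\|_{L^2(\Omega)}\ge c .$$

*Proof.* See Appendix C. ∎

For the rest of this subsection, let $\nu$ be a power profile with $q<k+\frac12$, and let $s\ge k+2$ be an integer. Put
$$\theta=k+\tfrac12-q\in(0,1),\qquad r_*=(d-1)\theta/s .$$

**Theorem 5.4.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be classes of smooth functions bounded by $M$ whose union satisfies (D). Suppose that $\mathcal F_j$ has covering dimension $O(2^{rj})$ with $0<r<r_*$. Then there are a model problem with $A\in C^s$ and a constant $c>0$ with the following property. For all large $j$ and all $\varepsilon\in[2^{-j},2^{1-j}]$, every $c$-minimizer $v\in\mathcal F_j$ satisfies $\|v-u_\varepsilon\|_{L^2(\Omega)}\ge c$. If the covering dimension is $2^{o(j)}$, one can take $A\in C^\infty$.*

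*Proof.* See Appendix C. ∎

**Theorem 5.5.** *Consider any model problem with $A\in C^s$, and let $\tau>0$ and $r>r_*$. There is $n_\tau$ such that, for all sufficiently small $\varepsilon$:*

1. *$\inf_{v\in\mathcal N_{n_\tau}}\|v-u_\varepsilon\|_E\le\tau$.*
2. *$\inf_{\mathcal N_n}\mathcal L_\varepsilon\le\tau$ whenever $n\ge\varepsilon^{-r}$. If $A$ is a polynomial, $n\ge n_\tau$ suffices. If $A=2+\sin x_2$, $n\ge n_\tau+C\log(1/\varepsilon)$ suffices.*

*Moreover, $r_*$ cannot be replaced by a larger number in Theorem 5.4.*

*Proof.* See Appendix D. ∎

**Remark 5.6.** For the standard PINN, and for ENPINN with the bubble profile $z(1-z)$, we have $r_*=(d-1)/(2s)$. Tanh networks with $\varepsilon^{-r/4}$ parameters, $r<r_*$, therefore lock for some $C^s$ field. Networks of polylogarithmic size lock for some $C^\infty$ field.

### 5.3. The Convergence Criterion

**Theorem 5.7.** *Under (3.1), the method is parameter-uniform if and only if*
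$$\int_0^{1/2}W^2\,dz<\infty,\qquad \int_{1/2}^1W^2\,dz=\infty,\qquad \int_{1/2}^1(1-z)^2W^2\,dz<\infty. \tag{5.1}$$
*For power profiles, this means $p<k+\frac12\le q<k+\frac32$.*

*Proof.* See Appendix B. ∎

**Remark 5.8.** The first condition preserves the inflow data, and the second prevents locking. The third preserves the outflow data at fixed $\varepsilon$. The first two are incompatible when $\nu(z)=\nu(1-z)$, so the test function has to depend on the direction of the flow.

If $k=0$ and $\nu\in H_0^1$, then $\nu^2\le Cz$ and the first condition fails. Thus, for profiles in $H_0^1$, the gradient terms introduced in [1] are necessary for parameter-uniform convergence.

## 6. Examples

These examples follow from the theorems. We report no computations.

**Example 6.1 (Choice of the test function).**

| Loss | $k$ | $\nu(z)$ | Behaviour |
|---|---|---|---|
| PINN | 0 | $1$ | locks |
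| gPINN | 1 | $1$ | locks |
| WLPINN | 0 | $z(1-z)$ | loses the inflow data |
| ENPINN | 1 | $z(1-z)$ or $\sin\pi z$ | locks |
| ENPINN | 1 | $z^2(1-z)^2$ | loses the inflow data |
| ENPINN | 1 | $z(1-z)^3$ | loses the outflow data |
| Upwind ENPINN | 1 | $z(1-z)^2$ | **parameter-uniform** |
| One-sided weight | 0 | $1-z$ | **parameter-uniform** |

The gPINN row does not satisfy (3.1). However, (3.3) holds for it with $W=1$, and the proof of Theorem 5.3 applies unchanged.

The accurate results reported in [8] for a symmetric weight do not conflict with the table. There, many training points are placed within $O(\varepsilon)$ of the boundary, so the effective weight depends on $\varepsilon$.

**Example 6.2 (Two similar flows).** Apply ENPINN with $\mathbb V=x(1-x)y(1-y)$ to the model problem
$$u_t-\varepsilon\Delta u+A(y)u_x+u_y+u=f .$$
For $A=2+y$, Theorems 5.1 and 5.5 show that a fixed network size gives any prescribed $L^2$ accuracy for all small $\varepsilon$. For $A=2+\sin y$, Theorem 5.3 shows that this is false. The prescribed convection fields in the experiments of [1] are all affine, so those experiments do not test this effect.

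## 7. Conclusions

The rates at which the test function vanishes decide whether ENPINN is parameter-uniform.

- If it vanishes too slowly at the outflow, the network must reproduce the convection field with a precision that grows as $\varepsilon\to0$.
- If it vanishes too quickly, the loss no longer enforces the boundary data.
- The profile $z(1-z)^2$ avoids both failures without using the layer width.

Our analysis concerns bounded networks, exact integration and near-global minimizers, with weights and penalties independent of the parameters. The positive result is in $L^2$ and gives no rate in $n$. The locking results are asymptotic, and Theorem 5.5 shows that logarithmic growth of the network removes the locking in the analytic example. Uniform convergence in the energy norm and the effect of quadrature are not addressed.

## Appendix A. Existence of Networks with Small Loss

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

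**Lemma A.1.** *Let $z_0\in\{0,1\}$ and $m\in\{0,1,2\}$. If $m\ge1$, suppose that $\delta^{m-1}W$ is not square integrable near $z_0$. Then there are smooth functions $\chi_\lambda:[0,1]\to[0,1]$ that vanish near $z_0$, equal $1$ outside a neighbourhood shrinking to $z_0$ as $\lambda\to\infty$, and satisfy*
$$\nu\,(1-\chi_\lambda)^{(l)}\to0\quad\text{in }H^k(0,1),\qquad 0\le l\le m .$$

*Proof.* By reflection, take $z_0=0$. For $m=0$, put $\chi_\lambda=1-\vartheta(\lambda z)$. For $m\ge1$, put
$$g=z^{2m-2}W^2,\qquad G(z)=\int_z^{1/2}g,\qquad \chi_\lambda=\vartheta(G/\lambda)$$
on $(0,\frac12]$, and extend $\chi_\lambda$ by $1$. By hypothesis, $G(0+)=\infty$.

By (3.1), $|g^{(l)}|\le Cgz^{-l}$ for $l\le k+1$. In particular, $g$ is comparable to $g(z)$ on $[z,2z]$, so $zg\le CG$ for $z\le\frac14$. For large $\lambda$ we therefore have $zg/\lambda\le C$ on $J=\{\lambda\le G\le2\lambda\}$. The chain rule gives
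$$|\chi_\lambda^{(l)}|\le Cz^{1-l}(g/\lambda)\mathbf 1_J\le Cz^{-l},\qquad 1\le l\le k+2 .$$
For $1\le l\le m$, the derivatives of $\nu\chi_\lambda^{(l)}$ of order at most $k$ are thus bounded by
$$C\nu z^{1-m-k}(g/\lambda)\mathbf 1_J=C\lambda^{-1}\sqrt g\,\mathbf 1_J .$$
The squared $L^2$ norm of this function is $C^2/\lambda$.

It remains to treat $l=0$. For every $m$, the derivatives of $\nu(1-\chi_\lambda)$ of order at most $k$ are bounded by $C\nu z^{-k}\in L^2$, and their supports shrink to $0$. ∎

To *cut off $w$ with order $m$* means to replace $w$ by $wX$, where $X=\prod_i\chi_\lambda(x_i)$. To cut at both endpoints, we multiply the two cutoffs. If $w$ is smooth and $L_{\varepsilon,\mu}w=f$ on $\overline\Omega$, then
$$L_{\varepsilon,\mu}(wX)-f=(X-1)f+\mu w\,a\cdot\nabla X-2\varepsilon\nabla w\cdot\nabla X-\varepsilon w\Delta X. \tag{A.1}$$
The tensor product is continuous from $H^k(0,1)^d$ to $H^k(\Omega_s)$. Hence the interior loss of $wX$ tends to zero in each of these cases:

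- $m=2$;
- $m=1$ and $\varepsilon=0$;
- $m=0$ and $\varepsilon=\mu=0$.

**Proof of Theorem 4.1.** It suffices to find, for each fixed $(\varepsilon,\mu)\in[0,1]^2$, smooth functions with $\max|v|<M$ and arbitrarily small loss. Indeed, given $\tau>0$, property (D) and continuity then provide a network whose loss is below $\tau$ on a neighbourhood of $(\varepsilon,\mu)$. Finitely many such neighbourhoods cover $[0,1]^2$.

Extend $a,b,f$ smoothly to $x\in\mathbb R^d$, with bounded derivatives, keeping $a_i\ge\alpha_0/2$, $b>0$ and $\|\xi\|_\infty+\|f\|_\infty<M$. Choose $\xi'\in C_c^\infty(\Omega_s)$ with $|\xi'|\le|\xi|$ and $\|\xi'-\xi\|_{L^2}$ as small as desired. Each function $w$ below has initial value $\xi'$ and satisfies $\max|w|<M$.

*Case $\varepsilon>0$.* Solve the Dirichlet problem on $(-h,1+h)^d$, where $0<h<1$. By local parabolic regularity, the solution $w$ is smooth on $\overline\Omega$, and its residual there is zero.

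Let $z\in[0,3]$ be the distance to one face of the larger cube, and put $\Lambda=(1+\sup|a|)/\varepsilon$. Then $L_{\varepsilon,\mu}(1-e^{-\Lambda z})\ge\Lambda e^{-3\Lambda}$. By comparison, $|w|\le K(1-e^{-\Lambda z})$ with $K$ independent of $h$. Hence $w\to0$ uniformly on $\Sigma$ as $h\to0$.

*Case $\varepsilon=0<\mu$.* Solve $L_{0,\mu}w=f\prod_i\vartheta(-x_i/h)$ on $\mathbb R^d\times[0,1]$ by characteristics. Again $w$ is smooth and has zero residual on $\overline\Omega$.

A backward characteristic from a face $x_i=0$ misses the support of $\xi'$. It spends time at most $4h/(\mu\alpha_0)$ in the support of the source. So $w\to0$ uniformly on the inflow faces as $h\to0$. Fix a small $h$ and cut off $w$ with order $1$ at $z_0=1$, as the hypothesis permits.

*Case $\varepsilon=\mu=0$.* Solve $w_t+bw=f$ and cut off with order $0$ at both endpoints. ∎

## Appendix B. Error Estimation and Convergence

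**Proof of Theorem 5.1.** Let $e=v-u$, and assume $\mathcal L:=\mathcal L_{\varepsilon,\mu}(v)\le1$. Since $|e|\le2M$,
$$(\partial_t-\varepsilon\Delta+\mu a\cdot\nabla)e^2=2eR-2be^2-2\varepsilon|\nabla e|^2\le4M|R|. \tag{B.1}$$

Put $\varphi(z)=(1-z)g(z)$ with $g=1-e^{-\alpha z/\varepsilon}$. For $0\le\gamma\le\alpha$,
$$\varepsilon\varphi''+\gamma\varphi'=(1-z)(\gamma-\alpha)g'-2\varepsilon g'-\gamma g\le0 .$$
Therefore $\phi=\prod_i\varphi(x_i)$ satisfies
$$\varepsilon\Delta\phi+\mu a\cdot\nabla\phi\le0,\qquad \varepsilon|\nabla\phi|\le C,\qquad \varepsilon\phi\le C\min_i\delta(x_i),$$
and also
$$c\prod_i x_i(1-x_i)\le\phi\le\min_i(1-x_i).$$

We next remove the edges of the cube. For $0<\rho<\frac14$, let
$$\psi=\prod_{i<l}\Big[1-\vartheta\big(\delta(x_i)/\rho\big)\,\vartheta\big(\delta(x_l)/\rho\big)\Big].$$
Then $\psi$ vanishes outside $\bigcup_iD_{i,\rho}$. It equals $1$ outside the set $Y_\rho$ on which at least two coordinates satisfy $\delta\le2\rho$. We have $|Y_\rho|\le C\rho^2$, and $\varepsilon\phi\le C\rho$ on $Y_\rho$. Hence $\Phi=\phi\psi$ satisfies
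$$\varepsilon\Delta\Phi+\mu a\cdot\nabla\Phi\le2\varepsilon|\nabla\phi||\nabla\psi|+\varepsilon\phi|\Delta\psi|+C|\nabla\psi|\le C\rho^{-1}\mathbf 1_{Y_\rho}.$$
On $\partial\Omega_s$ we have $\Phi=0$ and $\varepsilon|\partial_n\Phi|\le C$.

Multiplying (B.1) by $\Phi$ and integrating by parts gives
$$\frac d{dt}\int_{\Omega_s}e^2\Phi\le C\int_{\Omega_s}e^2\Phi+C\rho+C\int_{\partial\Omega_s}v^2+4M\int_{\Omega_s}|R|\Phi .$$
By (3.3) and the Cauchy–Schwarz inequality,
$$\int_\Omega|R|\Phi\le\sum_i\int_{D_{i,\rho}}(1-x_i)|R|\le C_\rho\|(1-z)W\|_{L^2}\sqrt{\mathcal L}.$$
Gronwall's inequality and the bound on $|Y_\rho|$ now yield
$$\int_\Omega e^2\prod_ix_i(1-x_i)\le C\rho+C_\rho\sqrt{\mathcal L}.$$
For $0<\sigma<\frac12$, splitting off the points within distance $\sigma$ of $\partial\Omega_s$ gives
$$\|e\|_{L^2(\Omega)}^2\le C\sigma+C\sigma^{-d}\big(\rho+C_\rho\sqrt{\mathcal L}\big).$$
Choose first $\sigma$, then $\rho$, and then $\eta$. ∎

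**Proof of Theorem 5.7.** If (5.1) holds, Theorems 4.1 and 5.1 give parameter-uniformity. If the second condition fails, Theorem 5.3 excludes it.

Assume now that the second condition holds and one of the others fails. Take $a=(1,\dots,1)$, $b=\mu=1$ and $f=\xi=0$, so that $u=0$. We construct networks whose losses tend to zero, for suitable positive values of $\varepsilon$, and which converge in $L^2$ to a nonzero function. For any $\eta>0$, these are eventually $\eta$-minimizers in every class containing them. This excludes parameter-uniformity.

*The first condition fails.* Let $w=e^{-t}H(x_1-t)$, where $H\in C_c^\infty(-1,0)$ is nonzero and $|H|<M$. Then $L_{0,1}w=0$, and $w(\cdot,0)=0$ on $\Omega_s$. Cut off $w$ with order $1$ at both endpoints. By (A.1), $\mathcal L_{0,1}(wX)\to0$, while $wX\to w\ne0$ in $L^2(\Omega)$. Property (D) and continuity in $\varepsilon$ give the required networks.

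*The third condition fails.* Fix any $\varepsilon\in(0,1]$. Let $H$ solve $H_t=H_{zz}$ on $\mathbb R$ with a nonzero, smooth, odd initial value that is supported in $2\le|z|\le3$ and nonnegative for $z>0$. Then $H(0,t)=0$, and $H>0$ for $z,t>0$. For small $\kappa>0$, the function
$$w=\kappa e^{-t}\prod_ie^{x_i/(2\varepsilon)-t/(4\varepsilon)}H(x_i,\varepsilon t)$$
satisfies $L_{\varepsilon,1}w=0$ and $|w|<M$ on $\overline\Omega$. It vanishes initially and on the inflow faces. Cut off $w$ with order $2$ at $z_0=1$ and apply (D). ∎

## Appendix C. Locking

We consider the model problem and assume $W\in L^2(\frac12,1)$. Put $\omega(\rho)=\|W\|_{L^2(1-\rho,1)}$, so that $\omega(\rho)\to0$ as $\rho\to0$. By (3.3), for each compact set $K\subset\Gamma$,
$$\int_{(1-\rho,1)\times K}|R|\le C_K\,\omega(\rho)\,\mathcal L_\varepsilon(v)^{1/2}. \tag{C.1}$$
The formal adjoint of $L_\varepsilon$ is $L_\varepsilon^*=-\partial_t-\varepsilon\Delta-a\cdot\nabla+1$.

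Let $\varepsilon_j\to0$, and let $v_j$ be smooth with $|v_j|\le M$. On $Z=(0,1)\times\Gamma$, define the stretched functions
$$U_j(\zeta,y,t)=v_j(1-\varepsilon_j\zeta,y,t).$$
We call the sequence *flat* if
$$\int_ZU_j\,\phi'(\zeta)\,g(y,t)\to0\qquad\text{for all }\phi\in C_c^\infty(0,1),\ g\in C_c^\infty(\Gamma).$$
Equivalently, every weak-$*$ limit point of $(U_j)$ is independent of $\zeta$.

**Lemma C.1.** *There are $c>0$ and $w\in C^{k+2}(\overline\Omega)$ with $\max|w|<M$ such that every flat sequence with $\limsup\mathcal L_{\varepsilon_j}(v_j)\le\mathcal L_0(w)+2c$ satisfies*
$$\liminf\|v_j-u_{\varepsilon_j}\|_{L^2(\Omega)}\ge2c .$$

*Proof.* Let $S=\int_\Gamma u_0^2>0$ and $w=(1-\lambda)u_0$. For small $\lambda>0$,
$$\mathcal L_0(w)=\lambda^2\int_0^1\|\mathbb Vf\|_{H^k}^2\,dt+(1-\lambda)^2S=:S-4c_0$$
with $c_0>0$. Consider a flat sequence with $\limsup\mathcal L_{\varepsilon_j}(v_j)\le S-2c_0$. Since $2v_ju_0\le v_j^2+u_0^2$,
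$$\limsup\int_\Gamma v_ju_0\le S-c_0. \tag{C.2}$$

For $0<\rho<\frac14$, define
$$g=\frac{u_0|_\Gamma}{A},\qquad \Theta=\vartheta\Big(\frac{1-x_1}{\rho}\Big)g,\qquad \Psi(\zeta,y)=1-\vartheta(2\zeta)(1+A\zeta).$$
Put $\Phi_j=\Theta\Psi$, with $\zeta=(1-x_1)/\varepsilon_j$. At $\zeta=0$ we have $\Psi=0$ and $\Psi_\zeta=-A$, and $\Psi=1$ for $\zeta\ge1$. Thus $\Phi_j$ vanishes on $\partial\Omega$, and $\varepsilon_j\partial_{x_1}\Phi_j=u_0$ on $\Gamma$. It vanishes near the rest of $\partial\Omega$. Green's formula gives
$$\int_\Omega(R_j+f)\Phi_j=\int_\Omega v_jL_{\varepsilon_j}^*\Phi_j+\int_\Gamma v_ju_0,\qquad \int_\Omega f\Theta=\int_\Omega u_0L_0^*\Theta+S .$$

For large $j$ we have $f\Phi_j=f\Theta$. Treating the strip $\zeta<1$ and its complement separately, we obtain for fixed $\rho$
$$\int_\Omega v_jL_{\varepsilon_j}^*\Phi_j=\int_\Omega v_jL_0^*\Theta+\int_ZU_j\,g\,(A\Psi_\zeta-\Psi_{\zeta\zeta})+O(\varepsilon_j).$$
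Now $\int_0^1(A\Psi_\zeta-\Psi_{\zeta\zeta})\,d\zeta=A+\Psi_\zeta(0,y)=0$. By flatness, the integral over $Z$ tends to zero. Therefore
$$\int_\Gamma v_ju_0=S+\int_\Omega R_j\Phi_j+\int_\Omega(u_0-v_j)L_0^*\Theta+o(1).$$

By (C.1), $|\int R_j\Phi_j|\le C\omega(2\rho)\sqrt S$ for large $j$, with $C$ independent of $\rho$ and of the sequence. Fix $\rho$ so that this is at most $c_0/2$. Then (C.2) forces
$$\liminf\|v_j-u_0\|_{L^2}\,\|L_0^*\Theta\|_{L^2}\ge c_0/2 .$$
By (2.3), the lemma holds with $c=c_0/(4+4\|L_0^*\Theta\|_{L^2})$. ∎

By (D), all sufficiently large classes contain one fixed function $w'$ with $\mathcal L_0(w')\le\mathcal L_0(w)+c$. Since $\mathcal L_\varepsilon(w')\to\mathcal L_0(w')$, any sequence of $c$-minimizers in those classes with $\varepsilon_j\to0$ satisfies the loss bound of Lemma C.1. For both theorems, it therefore suffices to prove that **every sequence with bounded loss in the given classes is flat**.

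**Proof of Theorem 5.3.** "Definable" means definable with real parameters in $(\mathbb R,<,+,\cdot,\exp)$. We use three published results.

- **(a)** This structure is o-minimal [21]. Consequently, the members of a definable family of functions of one variable have a uniformly bounded number of intervals of monotonicity. Also, a definable function on an open box is $C^2$ on a definable open subset of full measure [22, Chapters 3 and 7].
- **(b)** Every type over an o-minimal structure on $\mathbb R$ is definable [23]. In particular, let $F$ be a definable function, $(p_j)$ a sequence of parameters and $\mathcal U$ an ultrafilter on $\mathbb N$. Then the set $\{(z,\sigma):F(p_j,z)>\sigma\text{ for }\mathcal U\text{-almost all }j\}$ is definable. Taking the supremum in $\sigma$ shows that $\lim_{\mathcal U}F(p_j,\cdot)$ is definable whenever it is finite.
- **(c)** No restriction of the sine function to a nonempty open interval is definable [24].

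Fix $n$, and let $v_j\in\mathcal N_n$ have bounded loss. There are finitely many architectures, so the $U_j$ belong to one definable family, whose parameters are the weights and $\varepsilon$. By (a), their variation on each coordinate line is uniformly bounded. Hence $(U_j)$ is bounded in $W^{1,1}(Z)$.

Every subsequence thus has a further subsequence converging in $L^1(Z)$ and almost everywhere. By (b), applied with a nonprincipal ultrafilter, the limit has a definable representative $U$.

For $\phi\in C_c^\infty(Z)$, test the residual with $\Phi_j=\phi((1-x_1)/\varepsilon_j,y,t)$. Since $f$ vanishes near $\Gamma$, for large $j$ we have
$$\int_\Omega R_j\Phi_j=\int_\Omega v_jL^*_{\varepsilon_j}\Phi_j=\int_ZU_j(A\phi_\zeta-\phi_{\zeta\zeta})+O(\varepsilon_j).$$
The left side tends to zero by (C.1). Hence
$$U_{\zeta\zeta}+AU_\zeta=0\qquad\text{in }\mathcal D'(Z). \tag{C.3}$$

Let $O$ be the open set of full measure from (a) on which $U$ is $C^2$. If $U_\zeta\neq0$ at a point of $O$, then
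$$2+\sin x_2=-U_{\zeta\zeta}/U_\zeta$$
near that point. The right side is definable, so fixing the other variables contradicts (c). Thus $U_\zeta=0$ on $O$.

For almost every $(y,t)$, (C.3) gives $U=B_0+B_1e^{-A\zeta}$ for almost every $\zeta$. This function is constant on an interval in the corresponding slice of $O$, so $B_1=0$. Thus $U$ is independent of $\zeta$, and the sequence is flat. ∎

**Proof of Theorem 5.4.** Let $N_j\ge1$ be the assumed bound on the covering dimension of $\mathcal F_j$. Put
$$I_j=[2^{-j},2^{1-j}],\qquad m_j=\big\lceil(j^2N_j)^{1/(d-1)}\big\rceil,\qquad h_j=h_0\,j\,2^{-j\theta}.$$
Choose $\beta\in C_c^\infty((-1,1)^{d-1})$ with $\sum_{i\in\mathbb Z^{d-1}}\beta(y-i)^2=1$. Set $\beta_{j,i}(y)=\beta(m_jy-i)$ for $i\in\{0,\dots,m_j\}^{d-1}$. With independent uniform signs $\sigma_{j,i}$, define
$$A=2+\sum_{j\ge1}h_j\sum_i\sigma_{j,i}\beta_{j,i}.$$
For small $h_0>0$ we have $1\le A\le3$. Since $r<r_*$, we have $\sum_jh_jm_j^s<\infty$, so $A\in C^s$. Also $m_j\le C2^j$. If $N_j=2^{o(j)}$, the sum converges for every $s$, and $A\in C^\infty$.

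Fix $\phi\in C_c^\infty(0,1)$, $g\in C_c^\infty(\Gamma)$ and $\Lambda,\kappa>0$. Constants below may depend on these choices, and $j$ is large. Call $j$ *bad* if some $(v,\varepsilon)\in\mathcal F_j\times I_j$, with stretched function $U$, satisfies
$$\mathcal L_\varepsilon(v)\le\Lambda,\qquad \Big|\int_ZU\phi'g\Big|\ge2\kappa .$$
We show that almost surely only finitely many $j$ are bad.

*Step 1: local residuals.* For $(v,\varepsilon)\in\mathcal F_j\times I_j$, define
$$c_i=\int_ZU\phi'g\,\beta_{j,i}^2,\qquad e_i=\int_\Omega v\,L_\varepsilon^*\big(\phi(\zeta)\,g\,\beta_{j,i}\big).$$
The $c_i$ do not depend on the signs. They satisfy $|c_i|\le Cm_j^{1-d}$ and $\sum_ic_i=\int_ZU\phi'g$.

Each $e_i$ is affine in the signs, and the coefficient of $\sigma_{j,i}$ in $e_i$ is $h_jc_i$. It does not depend on $\sigma_{j,i'}$ if $i'\ne i$ and $i'\equiv i\pmod 2$, because the two bumps then have disjoint supports.

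Finally, $e_i=\int_\Omega R\,\phi\, g\,\beta_{j,i}$ and $\omega(\varepsilon)\le C\varepsilon^\theta$. So (C.1) gives $\sum_i|e_i|\le C2^{-j\theta}$ whenever $\mathcal L_\varepsilon(v)\le\Lambda$.

*Step 2: a finite net.* Each $c_i$ and $e_i$ is an integral of $v$ over $\Omega$ against a kernel. For all signs, the kernels and their $\varepsilon$-derivatives are bounded by $2^{Cj}$. Hence the vectors $(c_i),(e_i)\in\ell^1$ are $2^{Cj}$-Lipschitz functions of $(v,\varepsilon)\in\mathcal F_j\times I_j$, where $\mathcal F_j$ carries the $L^1$ metric.

There is therefore a deterministic set of at most $\exp(CjN_j)$ pairs in $\mathcal F_j\times I_j$ that reproduces both vectors to within $2^{-j}$. If $j$ is bad, one pair in this set satisfies
$$\sum_i|c_i|\ge\kappa,\qquad \sum_i|e_i|\le C2^{-j\theta}. \tag{C.4}$$

*Step 3: the probability for one pair.* Fix a pair with $\sum_i|c_i|\ge\kappa$. Choose a residue class $J$ modulo $2$ such that $T:=\sum_{i\in J}|c_i|\ge2^{1-d}\kappa$. Condition on all signs except $\sigma_{j,i}$ with $i\in J$.

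The events $G_i=\{|e_i|\ge h_j|c_i|\}$, $i\in J$, are then independent. Each has probability at least $\frac12$, since the two possible values of $e_i$ differ by $2h_j|c_i|$.

For large $j$, (C.4) implies $\sum_J|c_i|\mathbf 1_{G_i}\le C/j\le T/4$. By Hoeffding's inequality, this has probability at most
$$\exp\Big(-\frac{T^2}{8\sum_Jc_i^2}\Big)\le\exp\Big(-\frac{T}{8\max_i|c_i|}\Big)\le\exp(-c\,j^2N_j).$$

*Step 4: conclusion.* The event that $j$ is bad is contained in an event of probability at most $\exp(CjN_j-cj^2N_j)$. These numbers are summable. Apply the Borel–Cantelli lemma for rational $\Lambda,\kappa$ and for countable families of $\phi,g$ that are dense in the $C^1$ norm. For almost every $A$, every sequence $(v_j,\varepsilon_j)\in\mathcal F_j\times I_j$ with bounded loss, along any infinite set of indices, is then flat. ∎

## Appendix D. Networks That Resolve the Layer

**Proof of Theorem 5.5.** For small $\sigma>0$, choose a polynomial $P$ with $\|P-u_0\|_{C^{k+2}}\le\sigma$ and $\max|P|<M$. Let $B(y)$ be a polynomial with $\frac12\le B\le4$ and $\|B\|_{C^{k+2}}\le C$. Put
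$$v=P(1-E_B),$$
so that $\max|v|<M$.

*Network size.* A polynomial of degree at most $D_i$ in the $i$-th variable is a limit of shallow tanh networks with $\prod_i(D_i+1)$ neurons, with all derivatives on compact sets. This follows, as in [25], by taking forward differences of $\tanh(w\cdot x+b_0)$ in $w$ at $w=0$, where $b_0$ is a point at which no derivative of tanh vanishes. In the same sense,
$$e^z=\lim_{K\to\infty}\tfrac12e^{2K}\big(1+\tanh(z/2-K)\big).$$

Use one hidden layer for $P$ and $B\zeta$, and two hidden layers of fixed width for the exponential and the product. If $\deg B\le D$, then $v$ is a $C^{k+2}$ limit of elements of $\mathcal N_n$ with $n\le C_\sigma+CD^{d-1}$. If $B$ depends on one variable, $n\le C_\sigma+CD$ suffices.

*Energy error.* Choose $B$, independently of $\varepsilon$, with $\|A-B\|_{C^{k+2}}\le\sigma$. The function $v-u_0(1-E_A)$ is bounded by $C\sigma$, and its gradient is bounded by $C\sigma(1+\varepsilon^{-1}e^{-\zeta/4})$. By (2.3), $\|v-u_\varepsilon\|_E\le C(\sigma+\sqrt\varepsilon)$. This proves part 1.

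*Loss.* For $g\in C^k(\overline\Omega)$ and $0\le i\le2$,
$$\|\mathbb V g\,\zeta^iE_B\|_{L^2(0,1;H^k)}\le C\varepsilon^{1-\theta}\sum_{l\le k}\varepsilon^l\|g\|_{C^l}. \tag{D.1}$$
To see this, consider a term with $l$ derivatives on $g$, $l_1$ derivatives on $\nu(x_1)$, and $l_2$ derivatives in $x_1$ on $\zeta^iE_B$. For $x_1\ge\frac12$, it is bounded by a fixed function in $L^2(dy)$ times
$$\|g\|_{C^l}(\varepsilon\zeta)^{q-l_1}\varepsilon^{-l_2}e^{-\zeta/4}.$$
Now integrate, using $l+l_1+l_2\le k$ and $q>k-\frac12$. The region $x_1\le\frac12$ contributes an exponentially small amount.

The initial and boundary values of $v$ are $O(\sigma)$, and $\|L_\varepsilon P-f\|_{C^k}\le C(\sigma+\varepsilon)$. Thus (2.2) and (D.1) give
$$\mathcal L_\varepsilon(v)^{1/2}\le C\Big(\sigma+\varepsilon^{1-\theta}+\varepsilon^{-\theta}\sum_{l\le k}\varepsilon^l\|A-B\|_{C^l}\Big). \tag{D.2}$$
We choose $B$ as follows.

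- If $A$ is a polynomial, take $B=A$.
- If $A=2+\sin x_2$, take its Taylor polynomial of degree $\lceil\log(1/\varepsilon)\rceil$.
- In general, Jackson's theorem in the form [26] gives $B$ of degree at most $D$ with $\|A-B\|_{C^l}\le CD^{l-s}$ for $l\le s$. Take $D=\lceil\varepsilon^{-\kappa}\rceil$, where $\theta/s<\kappa<\min\{1,r/(d-1)\}$.

In each case the last term of (D.2) tends to zero with $\varepsilon$. This proves part 2.

*Optimality of $r_*$.* Let $\mathcal F_j$ consist of all polynomials $P$ of degree at most $j$ with $|P|\le M$, together with the functions
$$P\big(1-e^{-(1-x_1)\widetilde B(y)}\big),$$
where $\widetilde B$ is a polynomial of degree at most $\lceil2^{\kappa j}\rceil$ with $0\le\widetilde B\le2^{j+2}$. These classes are nested, satisfy (D), and do not depend on $A$.

Their elements depend Lipschitz continuously on $(P,\widetilde B)$ in the maximum norm. The volume bound for coverings of finite-dimensional balls therefore gives covering dimension $O(j^{d+1}+j2^{(d-1)\kappa j})=O(2^{rj})$.

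Take $\widetilde B=B/\varepsilon$. For every $A\in C^s$ and $\varepsilon\in[2^{-j},2^{1-j}]$, (D.2) and (2.3) then give elements of $\mathcal F_j$ whose loss and $L^2$ error both tend to zero as $j\to\infty$. Hence the conclusion of Theorem 5.4 fails for every $r>r_*$. ∎
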